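# Sharp summability of the steps of an inertial projected forward-backward-forward algorithm and application to path length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how slowly the steps $d_n=\|x^{n+1}-x^n\|$ can decay in the inertial projected forward-backward-forward algorithm of Cholamjiak, Cholamjiak and Kankam. We assume that the constraint set contains an unconstrained minimizer, that the step sizes stay away from the ends of their admissible intervals, and that the inertial parameters tend to zero. In finite dimension we prove that $(d_n)$ belongs to the Lorentz space $\ell^{2,1}$, so that $\sum d_n/\sqrt n<\infty$. This is optimal. For every prescribed choice of such parameters and every nonincreasing $(a_n)\in\ell^{2,1}$, we construct a convex problem in $\mathbb R^6$ on which $d_n\ge a_n$ for all large $n$. In infinite dimension the corresponding exact class is $\ell^2$. The construction also gives convergent trajectories of infinite length on convex semialgebraic problems.

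**Keywords:** Forward-backward-forward method, inertial technique, path length, self-contracted sequence, lower bound.

**2020 MSC:** 65K05, 90C25, 52A41.

## 1. Introduction and preliminaries

Convergence proofs for splitting methods usually show that the squared steps are summable. In finite dimension, many methods have the stronger property that the steps themselves are summable, so that the trajectory has finite length. We ask how much of this improvement survives when a projection follows Tseng's correction.

The problem under study is
$$\min_{x\in\Omega}\,(f(x)+g(x)).\tag{1.1}$$
Here $\Omega$ is a closed convex subset of a real Hilbert space $H$, the function $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. As in [7], we always assume that
$$S:=\Omega\cap\operatorname{argmin}(f+g)\ne\emptyset .$$
We use the standard inequality (see [3])
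$$f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle+\tfrac1{2L}\|\nabla f(u)-\nabla f(y)\|^2.\tag{1.2}$$
If $f\ge0$, then also $\|\nabla f\|^2\le2Lf$, and hence $\sqrt f$ is Lipschitz continuous.

A nonnegative sequence $(a_n)_{n\ge1}$ belongs to the Lorentz space $\ell^{2,1}$ if
$$\int_0^\infty\#\{n:a_n>t\}^{1/2}\,dt<\infty .$$
This implies $\sum a_n/\sqrt n<\infty$, and the two conditions are equivalent for nonincreasing sequences. We have $\ell^p\subsetneq\ell^{2,1}\subsetneq\ell^2$ for $0<p<2$.

In 2000, Tseng [16] proposed the projected forward-backward-forward iteration
$$w^n=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n)),\qquad x^{n+1}=P_\Omega\big(w^n+\alpha_n(\nabla f(x^n)-\nabla f(w^n))\big).\tag{1.3}$$
In 2025, Cholamjiak, Cholamjiak and Kankam [7] placed an inertial step and a forward-backward step before (1.3). They proved weak convergence for summable inertial parameters. Summing their inequality (2.11) also shows that the steps lie in $\ell^2$.

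Finite length has been obtained in two main ways. The first uses the Kurdyka–Łojasiewicz inequality, which holds for semialgebraic data. Attouch, Bolte and Svaiter [2] used it in 2013 for forward-backward splitting. Boţ and Csetnek [6] used it in 2016 for an inertial Tseng method without the outer projection, under coercivity and restrictions on the parameters.

The second uses self-contractedness. A sequence $(Z_i)$ is *self-contracted* if $\|Z_j-Z_l\|\le\|Z_i-Z_l\|$ whenever $i\le j\le l$. In 2015, building on Manselli and Pucci [13], Daniilidis et al. proved the following.

**Lemma 1.1** ([9, Theorem 3.3]; see also [5, Section 2])**.** *Every bounded self-contracted sequence $(Z_i)$ in a finite-dimensional Euclidean space satisfies $\sum\|Z_{i+1}-Z_i\|<\infty$.*

Self-contractedness was established for gradient descent by Gupta, Balakrishnan and Ramdas [12], and for forward-backward splitting by Böhm and Daniilidis [5], with step sizes below $1/L$.

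In 2026, Bauschke and Tung [4] studied the summability of powers of the steps of relaxed projection methods and gave limiting examples. They count each individual projection as a step, whereas full sweeps of alternating projections onto two intersecting convex sets in $\mathbb R^d$ have finite length [5]. We measure full iterations. Also in 2026, Tao [15] constructed a spiral of infinite length for a variable-smoothing splitting method. That spiral does not converge, while ours does.

The main points of this paper are as follows.

- In finite dimension, the steps of the algorithm of [7] lie in $\ell^{2,1}$. The inertial parameters need only tend to zero.
- In dimension at least six, no prescribed admissible choice of parameters does better. Finite length fails even when $g=0$, $\Omega$ is a subspace and $f$ is semialgebraic. To our knowledge, no such example was known, even for (1.3).
- In infinite dimension, $\ell^2$ cannot be improved.

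Section 2 contains the main theorem and its proof. Section 3 applies it to path length and to a common hypothesis on inertial methods. Section 4 concludes.

## 2. Main theorem

We recall the method of [7].

**Algorithm 2.1 (IPFBF).** Take $x^0,x^1\in H$. For $n\ge1$, perform the following steps.

**Step 1.** $y^n=x^n+\theta_n(x^n-x^{n-1})$.

**Step 2.** $z^n=\operatorname{prox}_{\eta_ng}(y^n-\eta_n\nabla f(y^n))$ and $w^n=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n))$.

**Step 3.** $x^{n+1}=P_\Omega\big(w^n+\alpha_n(\nabla f(z^n)-\nabla f(w^n))\big)$.

We write $d_n=\|x^{n+1}-x^n\|$. We assume that, for some $m>0$ and all $n$,
$$m\le\eta_n\le\frac2L-m,\qquad m\le\alpha_n\le\frac1L-m,\qquad\theta_n\ge0,\qquad\theta_n\to0.\tag{A}$$
Every parameter choice allowed in [7, Theorem 2.2] satisfies (A).

**Theorem 2.2.** *Fix $L>0$ and parameter sequences satisfying (A).*

1. *For every problem (1.1) with $S\neq\emptyset$ and all $x^0,x^1$, the sequence $(x^n)$ converges weakly to a point of $S$, and $(d_n)\in\ell^2$.*
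2. *If moreover $\dim H<\infty$, then $(d_n)\in\ell^{2,1}$.*
3. *Let $6\le\dim H<\infty$ and let $(a_n)\in\ell^{2,1}$ be nonincreasing. There are a convex function $f$ with $L$-Lipschitz gradient and unique minimizer $0$, and a three-dimensional subspace $\Omega$, such that, with $g=0$ and for almost every $x^0=x^1\in\Omega$,*
$$d_n\ge a_n\quad\text{for all large }n.$$
*If $a_n=n^{-\gamma}$ with $\gamma>1/2$, then $f$ can be chosen semialgebraic.*
4. *Let $\dim H=\infty$ and let $(a_n)\in\ell^2$ be nonincreasing. There are a convex function $f$ with $L$-Lipschitz gradient and unique minimizer $0$, a closed subspace $\Omega$, and $x^0=x^1\in\Omega$, such that, with $g=0$, we have $d_n\ge a_n$ for all large $n$.*

Part 1 is of a standard kind and comes out of the proof of part 2. For part 2, we add one coordinate to the iterates and extract a self-contracted subsequence. For parts 3 and 4, we make the iterates wind around the axis along which they approach the solution.

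*Proof.* Fix $x_*\in S$. Subtract from $f$ its affine approximation at $x_*$, and add $\langle\nabla f(x_*),\cdot-x_*\rangle-g(x_*)$ to $g$. This changes neither $S$ nor the iterates, and now $f,g\ge0$ and $f(x_*)=g(x_*)=0$. Put
$$\Psi(x)=f(x)+\min_{v\in H}\Big(g(v)+\tfrac12\|x-v\|^2\Big).$$
This function is convex and nonnegative, and its gradient is Lipschitz. Thus $\sqrt\Psi$ is Lipschitz. The zero set of $\Psi$ is $\operatorname{argmin}(f+g)$.

**Claim 1.** *There are $\kappa\in(0,1/2]$ and $C>0$ such that, for all $n\geq1$ and $u\in\Omega$,*
$$\|x^{n+1}-u\|^2\le\|y^n-u\|^2-2\kappa\big(\Psi(x^{n+1})+\|x^{n+1}-y^n\|^2\big)+C\Psi(u).\tag{2.1}$$

Drop the index $n$, and put $q=w+\alpha(\nabla f(z)-\nabla f(w))$ and $x^+=P_\Omega q$. There are $p\in\partial g(z)$ and $p'\in\partial g(w)$ with
$$z=y-\eta(\nabla f(y)+p),\qquad w=z-\alpha(\nabla f(z)+p'),\qquad q=z-\alpha(\nabla f(w)+p').$$
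Expanding squares and using the projection inequality gives
$$\begin{aligned}
\|z-u\|^2&=\|y-u\|^2+2\eta\langle\nabla f(y),u-y\rangle+\eta^2\|\nabla f(y)\|^2+2\eta\langle p,u-z\rangle-\eta^2\|p\|^2,\\
\|q-u\|^2&=\|z-u\|^2+2\alpha\langle\nabla f(w)+p',u-w\rangle+\|q-w\|^2-\|z-w\|^2,\\
\|x^+-u\|^2&\le\|q-u\|^2-\|x^+-q\|^2 .
\end{aligned}$$
Here $\|q-w\|\le\alpha L\|z-w\|$. By (1.2) and $\|\nabla f\|^2\le2Lf$,
$$2\eta\langle\nabla f(y),u-y\rangle+\eta^2\|\nabla f(y)\|^2\le2\eta f(u)-2\eta\min\{1,2-\eta L\}f(y)+4\eta\sqrt{f(y)f(u)} .$$
Convexity gives $\langle\nabla f(w),u-w\rangle\le\Psi(u)-f(w)$. The subgradient inequalities, tested at $\operatorname{prox}_gu$, give
$$\langle p,u-z\rangle\le\Psi(u)-g(z)+\|p\|\sqrt{2\Psi(u)},\qquad\langle p',u-w\rangle\le\Psi(u)-g(w)+\|p'\|\sqrt{2\Psi(u)} .$$

Define $\Delta\ge0$ by
$$\Delta^2=f(y)+\|p\|^2+f(w)+g(w)+\|z-w\|^2+\|x^+-q\|^2.$$
The quantities $\|z-y\|$, $\|\nabla f(z)\|$, $\|p'\|$, $\|x^+-w\|$ and $\|x^+-y\|$ are $O(\Delta)$, with constants depending only on $m$ and $L$. Since $\Psi(w)\le\Delta^2$, we also have $\Psi(x^+)=O(\Delta^2)$. Adding the estimates above yields, for some $c',C'>0$,
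$$\|x^+-u\|^2\le\|y-u\|^2-c'\Delta^2+C'\Delta\sqrt{\Psi(u)}+C'\Psi(u).$$
Young's inequality now gives (2.1).

**Claim 2.** *Choose $N\ge2$ with $\theta_n\le\kappa/16$ for $n\ge N$. For every nonempty bounded $U\subset\Omega$ there are numbers $h_n>0$, with $h_n^2\ge\kappa(\Psi(x^n)+d_{n-1}^2)$, such that*
$$\|x^{n+1}-u\|^2+h_{n+1}^2\le\|x^n-u\|^2+h_n^2-\tfrac14h_n^2+2C\Psi(u)\qquad(n\ge N,\ u\in U).\tag{2.2}$$

Put $E_n=\Psi(x^n)+d_{n-1}^2$ and $D_n(u)=\|x^{n+1}-u\|^2-\|x^n-u\|^2$. As in [1], we use the identity
$$\|y^n-u\|^2=\|x^n-u\|^2+\theta_nD_{n-1}(u)+\theta_n(1+\theta_n)d_{n-1}^2 .$$
Together with (2.1) and $\|x^{n+1}-y^n\|^2\ge\frac12d_n^2-\theta_n^2d_{n-1}^2$, it gives
$$D_n(u)\le\theta_nD_{n-1}(u)+3\theta_nE_n-\kappa E_{n+1}+C\Psi(u)\qquad(n\ge N).$$
Set $W_N=1+E_N+\sup_U|D_{N-1}|$ and $W_{n+1}=\frac12W_n+E_{n+1}$. Suppose that $D_{n-1}\le W_n+2C\Psi$ on $U$, as is the case for $n=N$. Then, on $U$,
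$$D_n\le\tfrac\kappa4W_n-\kappa E_{n+1}+2C\Psi=\tfrac{3\kappa}4W_n-\kappa W_{n+1}+2C\Psi .$$
The middle expression is at most $W_{n+1}+2C\Psi$, so the inequality holds for all $n\ge N$ by induction. It is (2.2) with $h_n=\sqrt{\kappa W_n}$.

*Proof of part 1.* Take $U=\{u\}$ with $u\in S$. By (2.2), $\sum h_n^2<\infty$ and $\|x^n-u\|$ converges. Hence $(d_n)\in\ell^2$ and $\Psi(x^n)\to0$. Since $x^n\in\Omega$ for $n\ge2$, all weak cluster points lie in $S$. Opial's lemma gives weak convergence.

*Proof of part 2.* Apply Claim 2 to the bounded set $U=\{x_*\}\cup\{x^j:j\ge N\}$. The choice $u=x_*$ shows that $h_n\to0$.

We now use an iterate as the comparison point, a device familiar from last-iterate analysis [14]. Put $\mathbf x_n=(x^n,h_n)\in H\times\mathbb R$ and take $u=x^j$ in (2.2). We have $\Psi(x^j)\le h_j^2/\kappa$ and $-2h_j(h_{n+1}-h_n)\le\frac18h_n^2+8h_j^2$. Hence, for a constant $\Gamma\ge1$,
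$$\|\mathbf x_{n+1}-\mathbf x_j\|^2\le\|\mathbf x_n-\mathbf x_j\|^2-\tfrac18\big(h_n^2-\Gamma h_j^2\big)\qquad(n,j\ge N).\tag{2.3}$$

Let $n_0=N$, and let $n_{i+1}$ be the first $n>n_i$ with $h_n^2\le h_{n_i}^2/(2\Gamma)$. Write
$$I_i=\{n_i,\dots,n_{i+1}-1\},\qquad\lambda_i=h_{n_i}^2,\qquad Z_i=\mathbf x_{n_i}.$$
For $n\in I_i$ and $l\ge i+2$ we have $h_n^2\ge\lambda_i/(2\Gamma)\ge2\Gamma\lambda_l$. Summing (2.3) over $I_i$ with $j=n_l$ therefore gives
$$\|Z_{i+1}-Z_l\|^2\le\|Z_i-Z_l\|^2-\frac{|I_i|\lambda_i}{32\Gamma}\qquad(l\ge i+2).$$
Thus $(Z_i)$ is self-contracted, and it is bounded. Taking $l=i+2$ and using Lemma 1.1, we obtain
$$\sum_i\sqrt{|I_i|\lambda_i}\le\sqrt{32\Gamma}\sum_i\|Z_i-Z_{i+2}\|<\infty.\tag{2.4}$$

It remains to control the large values of $h_n$ inside a block. We use the level-set argument behind reverse Hölder inequalities [10]. Put
$$N_i(\lambda)=\#\{n\in I_i:h_n^2>\lambda\},\qquad G_i(\lambda)=\sum_{n\in I_i}(h_n^2-\lambda)_+ .$$
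Let $\lambda\ge\lambda_i$, and let $J\subset I_i$ be a maximal run of consecutive indices with $h_n^2>\lambda$. The index $j$ just before $J$ lies in $I_i$ and satisfies $h_j^2\le\lambda$. Summing (2.3) over $n\in\{j\}\cup J$ gives
$$\sum_{n\in J}h_n^2\le\Gamma(|J|+1)\lambda\le2\Gamma|J|\lambda .$$
Hence $G_i(\lambda)\le2\Gamma\lambda N_i(\lambda)$. Since $G_i'=-N_i$ almost everywhere, $\lambda^{1/(2\Gamma)}G_i(\lambda)$ is nonincreasing on $[\lambda_i,\infty)$. It follows that
$$N_i(2\lambda)\le\frac{G_i(\lambda)}\lambda\le2\Gamma|I_i|\Big(\frac{\lambda_i}\lambda\Big)^{1+1/(2\Gamma)}\qquad(\lambda\ge\lambda_i).$$
Using also $N_i\le|I_i|$, we get
$$\int_0^\infty N_i(t^2)^{1/2}\,dt\le\big(1+(2\Gamma)^{3/2}\big)\sqrt{2|I_i|\lambda_i}.$$
The square root is subadditive, so (2.4) gives $(h_n)\in\ell^{2,1}$. Since $d_{n-1}\le h_n/\sqrt\kappa$, part 2 follows.

*Construction for parts 3 and 4.* The auxiliary notation above is no longer needed. Put
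$$M=\frac2L,\qquad\Theta=2\prod_{n\ge1}\max\{1,4\theta_n\}<\infty,\qquad\nu=\frac1{4\Theta},\qquad c=\frac{\nu}{5M}.$$
Note that $cM\le1/40$ and $3c\le L$. Any product of $k$ consecutive factors $2\theta_i$ is at most $\Theta2^{-k-1}$. Hence, for nonnegative numbers,
$$e_i\le2\theta_ie_{i-1}+b\quad(j\le i\le n)\quad\Longrightarrow\quad e_n\le\Theta\big(2^{j-n-1}e_{j-1}+b\big).\tag{2.5}$$

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, with points $\xi=(X,V,u)$. The next claim gives a convex function for which one iteration multiplies $X$ by a complex number that stays away from $1$, and expands $X$ when $X$ is small. For related failures of cocoercivity of the extragradient operator, see [11].

**Claim 3.** *There are a compactly supported semialgebraic $C^2$ function $\chi$ on $\mathbb R^5$ and constants $c_0,r>0$ and $\delta\in(0,1/2]$ with the following properties. The function $\varphi=\frac c2\|\cdot\|^2+\chi$ satisfies $\frac{c_0}2I\preceq\nabla^2\varphi\preceq2cI$. For $\eta,\alpha\in[m,M]$, $\gamma_1,\gamma_2\in[1-\delta,1]$ and $\xi_0=(X,0,0)$, put*
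$$\xi_1=\xi_0-\eta\nabla\varphi(\xi_0),\quad\xi_2=\xi_1-\alpha\gamma_1\nabla\varphi(\xi_1/\gamma_1),\quad\xi_3=\xi_1-\alpha\gamma_2\nabla\varphi(\xi_2/\gamma_2).\tag{2.6}$$
*Then the $X$-component of $\xi_3$ equals $\mu X$, where $\mu\in\mathbb C$ satisfies*
$$\delta\le|\mu-1|\le\nu,\qquad\text{and}\qquad|\mu|\ge1+\delta\ \text{ if }|X|\le r.\tag{2.7}$$

All cutoffs and extensions below are taken semialgebraic and $C^2$.

*Choice of coefficients.* Let $B:\mathbb R\to\mathbb C$ be supported in $[m/2,7M]$, with
$$B(u)=b(1+u)^{-\Lambda}(1+\mathrm iu)\quad\text{on }[m,6M].$$
Consider pairs satisfying
$$u_1,u_2\in[m,6M],\qquad u_2-u_1\ge m/8.\tag{2.8}$$
For these pairs,
$$\frac{B(u_1)\overline{B(u_2)}}{|B(u_2)|^2}=\Big(\frac{1+u_2}{1+u_1}\Big)^{\Lambda}\,\frac{1+u_1u_2-\mathrm i(u_2-u_1)}{1+u_2^2}.$$
We can therefore fix a large integer $\Lambda$ and $\kappa_0\in(0,1]$ such that (2.8) implies
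$$m\operatorname{Re}\big(B(u_1)\overline{B(u_2)}\big)\ge\frac3c|B(u_2)|^2,\qquad\big|\operatorname{Im}\big(B(u_1)\overline{B(u_2)}\big)\big|\ge\kappa_0|B(u_1)B(u_2)|.\tag{2.9}$$
Scale $B$ by taking $b>0$ so small that $|B|\le c/4$, and put $b_0=\min_{[m,6M]}|B|>0$. Then choose $c_0\in(0,c/2]$ so small that
$$(1-Mc_0)\big(1-Mc_0+mb_0^2/c\big)>1.\tag{2.10}$$
Let $A_*:\mathbb R\to[c_0,c]$ equal $c_0$ on $[-1,7M]$ and $c$ outside $[-2,8M]$. For $p=(X,V)$ put
$$Q_u(p)=\Big(A_*(u)+\frac2c|B(u)|^2\Big)|X|^2+2\operatorname{Re}\big(B(u)X\overline V\big)+c|V|^2 .$$
Young's inequality gives $c_0\|p\|^2\le Q_u(p)\le\frac32c\|p\|^2$.

*Definition of $\chi$.* Let $\beta:[0,\infty)\to[0,1]$ equal $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For an integer $k\ge1$, $\rho\in(0,1]$ and $R\ge16M+10$, put $\zeta(t)=\beta((t/\rho)^{1/k})$ and $\chi=\chi_0+\chi_1$, where
$$\chi_0(\xi)=-u\,\beta(\|\xi\|/R),\qquad\chi_1(\xi)=\tfrac12\zeta(\|p\|)\big(Q_u(p)-c\|p\|^2\big).$$
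We have $\nabla^2\chi_0=O(1/R)$, and $\chi_0=-u$ near the support of $\chi_1$. Also $|t\zeta'(t)|+|t^2\zeta''(t)|=O(1/k)$. Hence the Hessian in $p$ of $\frac c2\|p\|^2+\chi_1$ is the quadratic form $(1-\zeta)c\|\cdot\|^2+\zeta Q_u$, up to $O(1/k)$. The derivatives of $\chi_1$ of order one or two that involve $u$ are $O(\rho)$. The implied constants do not depend on $R,k,\rho$. The Hessian bounds follow for large $R,k$ and small $\rho$.

Both cutoffs are radial, so
$$\nabla_X\varphi=\mathcal AX+\overline{\mathcal B}V,\qquad\nabla_V\varphi=\mathcal BX+\mathcal CV,\qquad\mathcal B=\zeta(\|p\|)B(u),$$
where $\mathcal A$ and $\mathcal C$ are real functions of $\xi$. Up to $O(1/k+1/R)$, the function $\mathcal A$ equals $(1-\zeta)c+\zeta(A_*+2|B|^2/c)$. We fix $R,k,\rho$ so that, in addition, $c_0/2\le\mathcal A\le2c$ and $|\partial_u\chi_1|\le1/4$ everywhere.

*The multiplier.* Let the subscripts $0,1,2$ denote values at $\xi_0$, $\xi_1/\gamma_1$, $\xi_2/\gamma_2$. Since $\mathcal B_0=0$, the $p$-component of $\xi_1$ is $(X',0)$ with $X'=(1-\eta\mathcal A_0)X$. That of $\xi_2$ is $((1-\alpha\mathcal A_1)X',-\alpha\mathcal B_1X')$. Thus
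$$\mu=(1-\eta\mathcal A_0)\big(1-\alpha\mathcal A_2(1-\alpha\mathcal A_1)+\alpha^2\mathcal B_1\overline{\mathcal B_2}\big).\tag{2.11}$$
In particular, $|\mu-1|\le5cM=\nu$.

Require $\delta\le m/(16M)$, and let $u_1,u_2$ be the last coordinates of $\xi_1/\gamma_1$ and $\xi_2/\gamma_2$. Suppose that $|X|\le2\rho$. Then $\partial_u\varphi(\xi_0)=-1$, so $u_1=\eta/\gamma_1\in[\eta,\eta+m/8]$. Also $-\partial_u\varphi(\xi_1/\gamma_1)\in[\frac12,2]$, so $\eta+\alpha/4\le u_2\le6M$. Hence (2.8) holds whenever $|X|\le2\rho$.

Write $\mu=\lambda+\omega$ with $\omega=(1-\eta\mathcal A_0)\alpha^2\mathcal B_1\overline{\mathcal B_2}$. Then $\lambda$ is real and $0<\lambda\le1-mc_0/4$. If $\omega\ne0$, then $\mathcal B_1\ne0$, which forces $|X|\le2\rho$. So (2.9) gives $|\operatorname{Im}\omega|\ge\kappa_0|\omega|$ in all cases. Consequently
$$|\mu-1|\ge\max\{\kappa_0|\omega|,\ mc_0/4-|\omega|\}\ge\kappa_0mc_0/8 .$$

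Finally, let $|X|\le r:=2^{-k-2}\rho$. At all three points, both cutoffs equal $1$ and have zero derivative. Thus $\mathcal A_0=c_0$, $\mathcal A_2=c_0+2|B(u_2)|^2/c$ and $\mathcal B_i=B(u_i)$ for $i=1,2$. By (2.9) and (2.11), $\operatorname{Re}\mu$ is at least the left side of (2.10). Decreasing $\delta$ proves Claim 3.

We now let a sixth coordinate control the scale of this construction. Call $\sigma:\mathbb R\to\mathbb R$ an *$\varepsilon$-profile* if it is even and convex, $\sigma(0)=0$, and on $(0,\infty)$ it is positive and $C^2$ with
$$\sigma'\le\varepsilon,\qquad\sigma\sigma''\le\varepsilon^2 .$$
On $\mathbb R\times\mathbb R^5$ define
$$f_\sigma(s,\xi)=\frac c2\|\xi\|^2+\sigma(s)^2\Big(K+\chi\Big(\frac\xi{\sigma(s)}\Big)\Big),\qquad\Omega=\{(s,X,0,0):s\in\mathbb R,\ X\in\mathbb C\},\tag{2.12}$$
where the second term is $0$ at $s=0$.

**Claim 4.** *There is $K>0$ such that, for all small $\varepsilon$ and every $\varepsilon$-profile $\sigma$, the function $f_\sigma$ is convex, has $L$-Lipschitz gradient, and has the unique minimizer $0$. For $s>0$,*
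$$\nabla_\xi f_\sigma=\sigma(s)\nabla\varphi(\xi/\sigma(s)),\qquad0\le\partial_sf_\sigma\le3K\sigma(s)\sigma'(s).\tag{2.13}$$

For $\tau>0$ put $\Phi(\tau,\xi)=\frac c2\|\xi\|^2+\tau^2(K+\chi(\xi/\tau))$. With $\varphi,\chi$ and their derivatives evaluated at $\hat\xi=\xi/\tau$,
$$\partial_\tau\Phi=\tau\psi,\quad\text{where }\psi=2K+2\chi-\langle\nabla\chi,\hat\xi\rangle,$$
$$\nabla^2_{\xi\xi}\Phi=\nabla^2\varphi,\qquad\partial_\tau\nabla_\xi\Phi=\nabla\chi-\nabla^2\chi\,\hat\xi,\qquad\partial^2_\tau\Phi=2K+2\chi-2\langle\nabla\chi,\hat\xi\rangle+\langle\nabla^2\chi\,\hat\xi,\hat\xi\rangle .$$
All terms involving $\chi$ are bounded, because $\chi$ has compact support. For large $K$ we thus have $K>\max|\chi|$ and $0\le\psi\le3K$. Since $\nabla^2\varphi\succeq\frac{c_0}2I$, the Schur complement also gives $\nabla^2\Phi\succeq0$ for large $K$. Fix such a $K$. Then (2.13) holds, $f_\sigma(0)=0$, and $f_\sigma>0$ elsewhere.

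For $s\ne0$, the second derivative of $f_\sigma$ in a unit direction $(\dot s,\dot\xi)$ is
$$\nabla^2\Phi\big[(\sigma'\dot s,\dot\xi),(\sigma'\dot s,\dot\xi)\big]+\sigma\sigma''\psi\,\dot s^2 .$$
It lies in $[0,2c+O(\varepsilon)]$, hence in $[0,L]$ for small $\varepsilon$. The second term in (2.12) is $O(s^2)$ and its gradient is $O(|s|)$, uniformly in $\xi$. So $f_\sigma$ is $C^1$ across $s=0$. Its gradient is monotone and $L$-Lipschitz on each closed half-space. Splitting segments at $s=0$ proves Claim 4.

Put $G=6KM$, and fix $\varepsilon\in(0,1]$ as in Claim 4 with $\Theta G\varepsilon^2\le\delta$. Fix $n_*\geq1$ with $\theta_n\le\delta$ for $n\ge n_*$.

**Claim 5.** *There is $c_1>0$ such that the following holds for every $\varepsilon$-profile $\sigma$. Apply Algorithm 2.1 to (2.12) with $g=0$ and $x^0=x^1=(s_1,X_1,0,0)$, where $s_1\ne0$ and $X_1\ne0$. Then*
$$d_n\ge c_1\min\Big\{1,\frac{|X_1|}{\sigma(s_1)}\Big\}\,\sigma(t)\qquad\text{if }0<t\le|s_1|\text{ and }n_*\le n\le\sigma'(t)^{-2}.\tag{2.14}$$

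By symmetry assume $s_1>0$. Write $x^n=(s_n,X_n,0,0)$ and $y^n=(\bar s_n,Y_n,0,0)$. Since $g=0$, Step 3 reads $x^{n+1}=P_\Omega(z^n-\alpha_n\nabla f_\sigma(w^n))$.

*The coordinate $s$.* Convexity and $\sigma(s)\le\varepsilon s$ give the following fact. If $s>0$ and $s'=s-e\sigma(s)$ with $0\le e\le\Theta G\varepsilon$, then
$$s'>0,\qquad\sigma(s)\ge\sigma(s')\ge(1-e\sigma'(s))\sigma(s)\ge(1-\delta)\sigma(s).\tag{2.15}$$
Put $e_n=(s_n-s_{n+1})/\sigma(s_n)$, so that $e_0=0$. We prove by induction that
$$0<s_{n+1}\le\bar s_n\le s_n,\qquad e_n\le2\theta_ne_{n-1}+G\sigma'(s_n)\le\Theta G\varepsilon .\tag{2.16}$$
The last inequality follows from (2.5) and the earlier cases of (2.16). Since $\sigma(s_{n-1})\le2\sigma(s_n)$, we have $0\le s_n-\bar s_n\le2\theta_ne_{n-1}\sigma(s_n)$. Thus $\bar s_n>0$ by (2.15).

The function $\sigma\sigma'$ is nondecreasing on $(0,\infty)$. Applying (2.13) and (2.15) successively to $z^n$, $w^n$ and $x^{n+1}$ shows that their first coordinates are positive and lie in
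$$[\bar s_n-G\sigma(\bar s_n)\sigma'(\bar s_n),\ \bar s_n].$$
This proves (2.16). It also shows that the values of $\sigma$ at the first coordinates of $z^n$ and $w^n$ are $\gamma_1\sigma(\bar s_n)$ and $\gamma_2\sigma(\bar s_n)$, with $\gamma_1,\gamma_2\in[1-\delta,1]$.

Next let $0<t\le s_1$ and $n\le\sigma'(t)^{-2}$. We show that
$$\sigma(s_n)\ge\tfrac12\exp(-2\Theta(1+G))\,\sigma(t).\tag{2.17}$$
This is clear if $s_n\ge t$. Otherwise let $j\le n$ be the first index with $s_j<t$. Then $\sigma(s_j)\ge\sigma(t)/2$, and $\sigma'(s_i)\le\sigma'(t)$ for $i\ge j$. By (2.5) and (2.16),
$$\sum_{i=j}^{n-1}e_i\sigma'(s_i)\le\Theta\sigma'(t)\big(e_{j-1}+nG\sigma'(t)\big)\le\Theta(1+G).$$
Each summand is at most $1/2$. Multiplying the inequalities (2.15) and using $1-x\ge\exp(-2x)$ on $[0,\frac12]$ gives (2.17).

*The coordinate $X$.* By (2.13), after division by $\sigma(\bar s_n)$ the $\xi$-components of iteration $n$ obey (2.6). Hence $X_{n+1}=\mu_nY_n$, where $\mu_n$ satisfies (2.7) with $X=Y_n/\sigma(\bar s_n)$. The ratios $\varrho_n=X_{n+1}/X_n$ satisfy $\varrho_0=1$ and
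$$\varrho_n=\mu_n+\theta_n\frac{\mu_n}{\varrho_{n-1}}(\varrho_{n-1}-1).$$
If $|\varrho_{n-1}-1|\le1/4$, then $|\mu_n/\varrho_{n-1}|\le2$, so $|\varrho_n-1|\le2\theta_n|\varrho_{n-1}-1|+\nu$. By induction and (2.5), all $X_n$ are nonzero and
$$|\varrho_n-1|\le\Theta\nu=\tfrac14,\qquad|\varrho_n-\mu_n|\le\theta_n/2 .$$

Let $n\ge n_*$. If $|Y_n|\le r\sigma(\bar s_n)$, then $|\varrho_n|\ge1$ by (2.7). Otherwise $|X_{n+1}|\ge|Y_n|/2\ge r\sigma(s_{n+1})/2$. In both cases,
$$\frac{|X_{n+1}|}{\sigma(s_{n+1})}\ge\min\Big\{\frac{|X_n|}{\sigma(s_n)},\frac r2\Big\}.$$
Also $|X_{n_*}|/\sigma(s_{n_*})\ge2^{-n_*}|X_1|/\sigma(s_1)$, and $|\varrho_n-1|\ge\delta/2$. Therefore
$$d_n\ge|\varrho_n-1|\,|X_n|\ge\frac\delta2\min\Big\{\frac r2,\ \frac{2^{-n_*}|X_1|}{\sigma(s_1)}\Big\}\sigma(s_n).$$
Together with (2.17), this proves Claim 5.

It remains to choose the profiles. Any unused dimensions of $H$ are handled by adding $\frac L2\|\cdot\|^2$ on the orthogonal complement, which does not affect the iterates.

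*Proof of part 3.* Since $(a_n)$ is nonincreasing and $\sum a_n/\sqrt n<\infty$, we have $\sum_{j\ge1}2^ja_{4^{j-1}}<\infty$. Choose summable $b_j>0$ with $2^ja_{4^{j-1}}=o(b_j)$, and put
$$\tau_j=\sum_{i\ge j}(2/3)^{i-j}b_i,\qquad t_j=\sum_{i\ge j}\tau_i .$$
Then $\tau_j\ge b_j$, $\tau_{j+1}\le\frac32\tau_j$ and $t_j\downarrow0$. Define an even function $\sigma$ by $\sigma(0)=0$, $\sigma'=\varepsilon/2$ on $[t_1,\infty)$, and
$$\sigma'(t_{j+1}+\tau_jy)=\varepsilon2^{-j-1}(1+3y^2-2y^3)\qquad(0\le y\le1,\ j\ge1).$$
It is convex, and it is $C^2$ on $(0,\infty)$. On $[t_{j+1},t_j]$ we have
$$\sigma\le\sum_{i\ge j}\varepsilon2^{-i}\tau_i\le4\varepsilon2^{-j}\tau_j,\qquad\sigma''\le\frac{3\varepsilon2^{-j}}{4\tau_j}.$$
So $\sigma$ is an $\varepsilon$-profile. Moreover $\sigma'(t_j)^{-2}\ge4^j$ and $\sigma(t_j)\ge\varepsilon2^{-j-1}b_j$.

Fix any starting point in $\Omega$ with $s_1\ne0$ and $X_1\ne0$. By (2.14) there is $c_2>0$ such that, for large $j$ and $4^{j-1}\le n\le4^j$,
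$$d_n\ge c_22^{-j}b_j\ge a_{4^{j-1}}\ge a_n .$$

For the semialgebraic statement, choose an integer $l\geq 1$ with $l/(2l-1)<\gamma$, and take
$$\sigma(s)=\varepsilon'\big((1+s^{2l})^{1/(2l)}-1\big).$$
This is an $\varepsilon$-profile for small $\varepsilon'>0$, and $f_\sigma$ is semialgebraic. We have $\sigma'(t)\le t^{2l-1}$, and $\sigma(t)\sim\varepsilon't^{2l}/(2l)$ as $t\downarrow0$. Taking $t=n^{-1/(4l-2)}$ in (2.14) gives, for some $c_3>0$ and all large $n$,
$$d_n\ge c_3n^{-l/(2l-1)}\ge n^{-\gamma}.$$

*Proof of part 4.* For $N\ge1$, the function $\sigma_N(s)=\varepsilon|s|/\sqrt N$ is an $\varepsilon$-profile. On the Hilbert sum of countably many copies of $\mathbb R^6$, let $f$ be the sum of the functions $f_{\sigma_N}$, one on each copy. Let $\Omega$ be the Hilbert sum of the subspaces in (2.12). Each summand vanishes at $0$ together with its gradient. So $f$ is finite and convex, has $L$-Lipschitz gradient, and has the unique minimizer $0$.

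Start the $N$-th copy at $(b_N,\sigma_N(b_N),0,0)$, where
$$b_N=\frac{\sqrt{N(a_N^2-a_{N+1}^2)}}{c_1\varepsilon}.$$
This defines a point of the space, since $\sum N(a_N^2-a_{N+1}^2)=\sum a_n^2<\infty$. The algorithm acts on each copy separately. Applying (2.14) with $t=b_N$ in each copy with $N\ge n$ and $b_N>0$, we get
$$d_n^2\ge\sum_{N\ge n}(a_N^2-a_{N+1}^2)=a_n^2\qquad(n\ge n_*).\qquad\square$$

**Remark 2.3.** Theorem 2.2 also holds when the first forward-backward step is omitted, that is, when $z^n=y^n$. With $\theta_n=0$ this is Tseng's method (1.3). Only two changes are needed. In Claim 1, delete $f(y)+\|p\|^2$ from $\Delta^2$. In Claim 3, take $\eta=0$, let $B$ be supported in $[-1,7M]$, and replace $[m,6M]$ by $[0,6M]$. Then $\xi_1=\xi_0$ and $u_1=0$, and (2.11) and the subsequent estimates hold as before.

## 3. Application to path length and inertial conditions

In this section, $L$ and parameters satisfying (A) are fixed. An *instance* is a problem (1.1) on $H$ with $S\ne\emptyset$, together with starting points. Let $\mathcal L_N=\sum_{n=1}^Nd_n$ be the path length after $N$ iterations. Part 1 of Theorem 2.2 gives $\mathcal L_N=o(\sqrt N)$. The theorem also determines the exact logarithmic correction.

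**Corollary 3.1.** *Let $\gamma>0$. An instance with*
$$\liminf_{N\to\infty}\frac{\mathcal L_N(\log N)^\gamma}{\sqrt N}>0$$
*exists if and only if $\gamma>1$ when $6\le\dim H<\infty$, and if and only if $\gamma>1/2$ when $\dim H=\infty$.*

*Proof.* For existence, apply parts 3 and 4 to $a_n=n^{-1/2}(\log(n+1))^{-\gamma}$. Conversely, in finite dimension
$$\sum_N\mathcal L_NN^{-3/2}\le3\sum_nd_n/\sqrt n<\infty,$$
which forces $\gamma>1$. In any dimension, Hardy's inequality gives $\sum(\mathcal L_N/N)^2\le4\sum d_n^2<\infty$, which forces $\gamma>1/2$. $\square$

In particular, a single instance in $\mathbb R^6$ has $\sum d_n^p=\infty$ for every $0<p<2$. On that same instance, the projected gradient method with step sizes below $1/L$ has finite length by [5].

Convergence theorems for inertial methods often assume a condition on the unknown trajectory, namely
$$\sum_{n\ge1}\theta_n\|x^n-x^{n-1}\|<\infty\tag{3.1}$$
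(see, for example, [8]). For Algorithm 2.1 with nonincreasing inertia, we can say exactly when this condition is automatic.

**Corollary 3.2.** *Let $(\theta_n)$ be nonincreasing.*

1. *If $6\le\dim H<\infty$, then (3.1) holds for every instance if and only if $\theta_n=O(n^{-1/2})$.*
2. *If $\dim H=\infty$, then (3.1) holds for every instance if and only if $\sum\theta_n^2<\infty$.*

*Proof.* Sufficiency follows from parts 1 and 2 of Theorem 2.2 and the Cauchy–Schwarz inequality. For necessity, put $\omega_n=\theta_{n+1}$. By parts 3 and 4, it suffices to find a nonincreasing $(a_n)$ in the relevant space with $\sum\omega_na_n=\infty$.

If $\sqrt n\,\omega_n$ is unbounded, choose $N_j$ with $\sqrt{N_j}\,\omega_{N_j}\ge2^j$, and put
$$a_n=\sum_{j:\,N_j\ge n}2^{-j}N_j^{-1/2}.$$
Then $\sum a_n/\sqrt n\le2\sum2^{-j}<\infty$, whereas $\sum\omega_na_n\ge\sum_j2^{-j}\sqrt{N_j}\,\omega_{N_j}=\infty$.

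If $\sum\omega_n^2=\infty$, put $a_n=\omega_n/\sum_{i\le n}\omega_i^2$. This sequence is nonincreasing. The Abel–Dini theorem gives $\sum a_n^2<\infty$ and $\sum\omega_na_n=\infty$. $\square$

For example, $\theta_n=n^{-1/2}$ guarantees (3.1) in every finite dimension, but not in infinite dimension.

## 4. Conclusion

Under (A) and $S\ne\emptyset$, the nonincreasing nonnegative sequences that can eventually bound the steps of Algorithm 2.1 from below are exactly those in $\ell^{2,1}$ when $6\le\dim H<\infty$, and exactly those in $\ell^2$ when $\dim H=\infty$. Thus the convergence theorem of [7] can be strengthened in finite dimension, but not to finite length, even for semialgebraic data.

The lower bounds concern parameters prescribed in advance, and the examples depend on those parameters. We have not determined the least dimension in which infinite length occurs, or whether it occurs for twice continuously differentiable $f$.
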